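# How Many Random Pixels Pass as Independent? Thresholds at Four and Eight Spectral Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times n$ image with correlation range $r$ has effective sample size $N=n^2/r^2$. How many of its pixels can be drawn at random before their values can be told apart from an i.i.d. sample? We determine this number up to constants, at every pixel resolution, for $d$-band Gaussian images with a finite-range variogram such as the spherical model. It depends on the number of bands. For fine pixels it is of order $N$ when $d\le3$, loses logarithmic factors when $4\le d\le 8$, and is of order $N^{d/(2d-8)}$ when $d\ge9$. Below the threshold the sample is close to i.i.d. in total variation, so random holdout needs no spatial buffer for any learner that uses only pixel values and labels. Above it an explicit test detects the dependence. We extend the result to sensor noise, other roughness exponents and space-time lattices.

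## I. Introduction

Young [1] shows that, up to logarithms, a spatially correlated image is worth $N=n^2/r^2$ observations for generalization over a VC class. The upper bound keeps well-separated pixels and couples them to an i.i.d. sample, following Yu [2]. Reference data, however, are often collected by simple random sampling [3]. Such a sample contains pairs within the correlation range once its size $m$ exceeds $\sqrt N$, and separation can then no longer be used. Does it still behave as an i.i.d. sample until $m$ reaches $N$?

The closest earlier work concerns samples whose indices are hidden. Han and Niles-Weed [4] and Liang and Han [5] compare a random permutation of independent, non-identical observations with an i.i.d. sample. Bai and Hsing [6] and Jiao, Wu and Xu [7] determine when correlation within i.i.d. pairs survives the loss of the pairing. Their thresholds are expressed through the $\chi^2$-information and maximal correlation of one pair. These results do not cover a random sample of an image, which has dependent clusters of all sizes and correlations at all scales. For $d\ge4$, the $\chi^2$-information of a nearby pair also diverges as the pixels become fine.

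We find a critical size $m_c$ such that the total variation distance from an i.i.d. sample tends to $0$ if $m/m_c\to0$ and to $1$ if $m/m_c\to\infty$. To our knowledge this threshold has not been identified before. For fine pixels, meaning $r\ge\sqrt N$, its order is given in Table I.

**Table I. Critical sample size for fine pixels.**

| Bands | Order of $m_c$ |
|---|---|
| $d\le3$ | $N$ |
| $d=4$ | $N/\sqrt{\log\log N}$ |
| $d=5,6,7$ | $N/(\log N)^{(d-4)/2}$ |
| $d=8$ | $N/(\log N)^{5/2}$ |
| $d\ge9$ | $N^{d/(2d-8)}$ |

The proofs are self-contained. They draw on Lindeberg's replacement method, Hoeffding's decomposition [8], local nondeterminism [9] and collision testing [10].

## II. Setup

Let $r\ge2$ be an integer dividing $n$. Put $\Lambda_n=\{1,\dots,n\}^2$ and $N=n^2/r^2$.

**Definition 1 (Image model).** The $d$ bands of $X_s\in\mathbb R^d$ are independent centered Gaussian fields with covariance $\rho((s-s')/r)$. The correlation function $\rho:\mathbb R^2\to[0,1]$ has the following properties.

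1. $\rho(u)=0$ for $|u|\ge1$.
2. $\rho(u)\ge1-C|u|$.
3. Its spectral density is at least $c(1+|\xi|)^{-3}$.

Throughout, $c$ and $C$ denote positive constants depending only on $d$ and $\rho$.

The spherical model, $\rho(u)=1-\frac32|u|+\frac12|u|^3$ for $|u|\le1$, is an example. Its spectral density in $\mathbb R^3$ is proportional to $f(k)=(\sin\frac k2-\frac k2\cos\frac k2)^2/k^6$. Its planar density is therefore proportional to
$$\int_{\mathbb R} f\big(\sqrt{|\xi|^2+z^2}\big)\,dz\ \ge\ 2\int_{|\xi|}^\infty f(k)\,dk\ \ge\ c(1+|\xi|)^{-3}.$$
Every field in Definition 1 satisfies the mixing condition of [1], with $\beta(g)=0$ for $g\ge r$.

Draw $s_1,\dots,s_m$ uniformly from $\Lambda_n$ without replacement, independently of the field. Write $Z_i=X_{s_i}$ and $\gamma=\mathcal N(0,I_d)$, and set
$$\Delta_m=d_{\rm TV}\big(\mathcal L(Z_1,\dots,Z_m),\ \gamma^{\otimes m}\big).$$
The law is taken over both the field and the locations, and the locations are not observed. The distance $\Delta_m$ is nondecreasing in $m$. It is unchanged by an injective pixelwise transformation, so invertible mixtures of the bands are covered. It is also unchanged if we attach labels $Y_s$, drawn independently from a fixed conditional law given $X_s$.

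**Definition 2 (Critical size).** A *scale* is a power of two in $(1/(2r),1]$. Let $\mathcal T$ be the set of scales $t\ge t_*$, where
$$t_*=N^{-2/(\max(d,8)-4)}.$$
For $t\in\mathcal T$ put
$$L_t=1+\log(Nt^{d/2-2}),\qquad \lambda_t=\min(1/t,L_t),\qquad w_t=t^4(\lambda_t/t)^{d/2}.$$
Finally, set
$$W=\sum_{t\in\mathcal T}w_t,\qquad m_c=\frac N{\sqrt W}.$$

Each of $L_t$, $\lambda_t$ and $W$ is at least $1$. To read the formula, note that pixels at distance $tr$ have features about $\sqrt t$ apart. The factor $(\lambda_t/t)^{d/2}$ counts the cubes of side $\sqrt t$ in feature space where such near-coincidences are informative.

## III. Upper Bound

When $m$ is a small fraction of $N$, the sample splits into small independent clusters, most of them single pixels. We replace the larger clusters by i.i.d. values one at a time, using the single pixels to hide each replacement. There are about $m^2/N$ replacements, so each must cost very little. An exact expansion reduces the cost to a pair term and a triple term, which we estimate separately.

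For distinct pixels $s,s'$, let $t(s,s')$ be $\min(1,|s-s'|/r)$ rounded down to a power of two. This is a scale.

**Lemma 1 (Private noise).** There is $c_0\in(0,\frac12]$ with the following property. Let $S$ be a set of at least two pixels, with correlation matrix $K$, and let $t_s=\min_{s'\in S\setminus\{s\}}t(s,s')$. Then $K\succeq c_0\operatorname{diag}(t_s)$. In particular, $1-\rho((s-s')/r)\ge c_0\,t(s,s')$.

*Proof.* Fix a smooth positive definite function $k$ supported in the open unit disc, with $k(0)=1$. Put $\rho_0(u)=\int_0^1k(u/v)\,dv$. Its Fourier transform is $\int_0^1v^2\hat k(v\xi)\,dv\le C(1+|\xi|)^{-3}$. Hence $\rho-c_0\rho_0$ is positive definite for small $c_0$.

The matrix with entries $k((s-s')/(rv))$ is positive semidefinite, and its rows with $t_s\ge v$ vanish off the diagonal. It therefore dominates $\operatorname{diag}(\mathbf 1[t_s\ge v])$. Integrating over $v$ gives the first claim. For the second, apply it to two pixels and the vector $(1,-1)$. ∎

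Divide the image into $N$ cells of size $r\times r$. Join two sample indices if their cells coincide or touch, and call the connected components *clusters*. Let $\mathcal F$ record the cell of each index. Given $\mathcal F$, the values in different clusters are independent, and each $Z_i$ has law $\gamma$. For a pair of indices $e=\{i,j\}$, write $t_e=t(s_i,s_j)$.

**Lemma 2 (Clusters).** Let $m\le N/100$. For $k=1,2,3$,
$$\mathbb E\sum_{\text{clusters }I}|I|^8\,\mathbf 1[|I|\ge k]\le Cm\,(m/N)^{k-1}.\tag{1}$$
For distinct pairs $e,e'$ and scales $t,t'$,
$$P(t_e=t\mid\mathcal F)\le Ct^2,\qquad P(t_e=t,\ t_{e'}=t'\mid\mathcal F)\le Ct^2t'^2.\tag{2}$$

*Proof.* A given tree on $l$ indices is present with probability at most $(9r^2/(n^2-m))^{l-1}\le(18/N)^{l-1}$. The expected number of clusters of size $l$ is thus at most
$$\binom ml l^{l-2}(18/N)^{l-1}\le 3m\,(50m/N)^{l-1}.$$
Summing gives (1).

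Given $\mathcal F$, the law of any four or fewer locations is at most a constant times that of independent uniform pixels in their cells. A disc of radius $2tr>1$ contains at most $Ct^2r^2$ pixels, and two distinct pairs form a forest. This gives (2). ∎

Write $\operatorname{Sym}$ for averaging a measure over coordinate permutations, and $\|\cdot\|$ for the total mass norm of a signed measure. Norms of functions are taken with respect to $\gamma$ or $\gamma^{\otimes2}$. Let $\Pi$ center a function of two variables in each variable. Its norm is at most $1$ on $L^2$ and at most $4$ on $L^1$.

**Lemma 3 (Hiding one cluster).** Let $q_1,\dots,q_l$ be random probability densities with respect to $\gamma$, with $\mathbb Eq_i=1$, and let $Q=\mathbb E\bigotimes_i(q_i\gamma)$. Split each pair density in any way as $\mathbb E[q_i\otimes q_j]=g'_{ij}+g''_{ij}$. For $M\ge0$ put $b=\lfloor M/l\rfloor+1$ and $\delta_i=\min(1,\|q_i\|_2/\sqrt b)$. Then
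$$\big\|\operatorname{Sym}(Q\otimes\gamma^{\otimes M})-\gamma^{\otimes(M+l)}\big\|\le\sum_{i<j}\Big(\frac{\|g'_{ij}\|_2}{b}+4\|g''_{ij}\|_1\Big)+8\sum_{i<j<k}\mathbb E\,\delta_i\delta_j\delta_k .$$

*Proof.* Group each of the first $l$ coordinates with $b-1$ of the others. It suffices to permute within groups, since further symmetrization contracts the norm.

Given the densities, the groups are independent with laws $P_i=P_0+D_i$. Here $P_0=\gamma^{\otimes b}$, and $D_i$ has density $b^{-1}\sum_a(q_i(x_a)-1)$. Thus $\|D_i\|\le2\delta_i$.

Expand $\bigotimes_i(P_0+D_i)$. The terms with one factor $D_i$ have mean zero. The mean of $D_i\otimes D_j$ has density
$$b^{-2}\sum_{a,a'}(\Pi g'_{ij}+\Pi g''_{ij})(x_a,y_{a'}).$$
The $b^2$ terms $\Pi g'_{ij}(x_a,y_{a'})$ are orthogonal. The norm of this mean is therefore at most $\|g'_{ij}\|_2/b+4\|g''_{ij}\|_1$.

Collect the remaining terms according to the first three positions $i<j<k$ that carry a factor $D$. Each collection sums to $D_i\otimes D_j\otimes D_k$ times probability measures, namely $P_a$ for $a>k$ and $P_0$ elsewhere. Its norm is at most $8\delta_i\delta_j\delta_k$. ∎

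**Lemma 4 (Pairs).** Given $\mathcal F$, the density of $(Z_i,Z_j)$ with respect to $\gamma^{\otimes 2}$ splits as $g'+g''$, with $\|g'\|_2^2\le CW$ and $\|g''\|_1\le CW/N$.

*Proof.* Put $x_\pm=(x\pm y)/\sqrt2$. A Gaussian pair with correlation $\varrho\in[0,1)$ has density
$$G_\varrho(x,y)=(1-\varrho^2)^{-d/2}\exp\Big(\frac{\varrho|x_+|^2}{2(1+\varrho)}-\frac{\varrho|x_-|^2}{2(1-\varrho)}\Big).$$
Let $e=\{i,j\}$ and $\varrho_e=\rho((s_i-s_j)/r)$. The density in question is $\mathbb E[G_{\varrho_e}\mid\mathcal F]$. Define
$$g'=\mathbb E\big[G_{\varrho_e}\mathbf 1[t_e\in\mathcal T,\ |x_+|^2\le8L_{t_e}]\ \big|\ \mathcal F\big].$$

Since $P(2\chi^2_d>8L)\le Ce^{-L}$, the mass discarded at a scale $t\in\mathcal T$ is at most $Ct^2e^{-L_t}\le Cw_t/N$. Scales below $t_*$, if there are any, carry mass at most $Ct_*^2$. For $d\le8$ we have $Nt_*^2=1\le W$. For $d\ge9$ we have $Nt_*^2=t_*^{4-d/2}\le CW$, because $\min\mathcal T<2t_*$ when such scales exist. This bounds $g''$.

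Now take correlations $\varrho,\varrho'$ arising at scales $t\ge t'$ in $\mathcal T$. By Lemma 1, $\eta:=1-\varrho\varrho'\ge c_0t$. Integrating out $x_-$ gives
$$\int_{|x_+|^2\le8L_t}G_\varrho G_{\varrho'}\,d\gamma^{\otimes2}\le\eta^{-d/2}\int_{|z|^2\le8L_t}e^{-\eta|z|^2/8}\,dz\le C(\lambda_t/t)^{d/2}.$$
By (2), $\|g'\|_2^2\le C\sum_{t\ge t'}t^2t'^2(\lambda_t/t)^{d/2}\le CW$. ∎

To apply Lemma 3 to a cluster of size $l\ge2$, let $t_i$ be the smallest scale of a pair in the cluster containing $i$, and put $v_i=c_0t_i$. Given the locations, Lemma 1 lets us write
$$Z_i=\theta_i+\sqrt{v_i}\,\zeta_i .$$
The $\zeta_i$ are i.i.d. with law $\gamma$ and independent of the Gaussian vector $\theta$. Take $q_i$ to be the density of $\mathcal N(\theta_i,v_iI_d)$ with respect to $\gamma$.

**Lemma 5 (Triples).** With this choice and $b\le N$, any three distinct indices in the cluster satisfy
$$\mathbb E[\delta_i\delta_j\delta_k\mid\mathcal F]\le Cl^4W/b.$$

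*Proof.* Let $\kappa=\max(d/2-1,0)$. Put $a_t^2=\min(N,t^{-d/2}\lambda_t^\kappa)$ for $t\in\mathcal T$, and $a_t^2=N$ for the other scales.

*Step 1: Tail bound.* We claim that, given the locations,
$$P(\delta_i>u)\le\frac{Ca_{t_i}^2}{bu^2},\qquad 0<u\le1.\tag{3}$$
The bound with $N$ in place of $a_{t_i}^2$ is trivial, so let $t=t_i\in\mathcal T$ and $v=v_i$. A Gaussian integral gives
$$\|q_i\|_2^2=(v(2-v))^{-d/2}e^{|\theta_i|^2/(2-v)},\qquad |\theta_i|^2\sim(1-v)\chi_d^2 .$$
Put $y=\log(bv^{d/2}u^2)$. If $y<0$, the right side of (3) exceeds $1$ for suitable $C$. If $y\ge0$, use $(2-v)/(1-v)\ge2+v$ to get
$$P(\delta_i>u)\le P\big(\chi_d^2>(2+v)y\big)\le C(1+y)^\kappa e^{-vy/2}e^{-y}.$$
Since $1+y\le L_t$, we have $(1+y)^\kappa e^{-vy/2}\le C\lambda_t^\kappa$. This proves (3).

*Step 2: Three factors.* Write the right side of (3) as $A_i^2/u^2$. Given the locations,
$$\mathbb E\,\delta_i\delta_j\delta_k\le\int_{[0,1]^3}\min\Big(\frac{A_iA_j}{u_1u_2},\frac{A_k^2}{u_3^2}\Big)du\le8A_k\sqrt{A_iA_j}.$$
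Here we used $\int_0^\infty\min(B^2,A^2/u^2)\,du=2AB$.

Choose pairs $e_i\ni i$, $e_j\ni j$ and $e_k\ni k$ attaining $t_i,t_j,t_k$. They cannot all coincide, so after relabeling $e_k$ differs from both others. The last bound is then at most $Cb^{-1}\sum_{e\ne e'}a_{t_e}a_{t_{e'}}$, where the sum runs over pairs in the cluster. By (2), its mean given $\mathcal F$ is at most $Cl^4b^{-1}(\sum_tt^2a_t)^2$.

*Step 3: Sum over scales.* It remains to show that $\sum_tt^2a_t\le C\sqrt W$. For $d\le3$ we have $a_t\le t^{-d/2}$ on $\mathcal T$ and $t_*=N^{-1/2}$, so the sum is bounded.

For $d\ge4$, put $\bar t=N^{-2/d}\ge t_*$. There are at most $C(1+\log N)$ scales $t\ge\bar t$. Each satisfies $L_t\ge1+\frac4d\log N$ and $t^4a_t^2\le w_t/\lambda_t$. By Cauchy–Schwarz,
$$\Big(\sum_{t\ge\bar t}t^2a_t\Big)^2\le W\sum_{t\ge\bar t}\Big(t+\frac1{L_t}\Big)\le CW.$$
If smaller scales exist, then $\mathcal T$ contains a scale $t'\in[\bar t,2\bar t)$. The smaller scales contribute at most $C\sqrt N\,\bar t^{\,2}=C\bar t^{\,2-d/4}\le C\sqrt{w_{t'}}$. ∎

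**Theorem 1 (Upper bound).** Under Definition 1, for all $n$, $r$ and $m\le n^2$,
$$\Delta_m\le C_1\,\frac m{m_c},$$
where $C_1$ depends only on $d$ and $\rho$.

*Proof.* Put $\varepsilon=m/m_c$. We may assume $\varepsilon\le1/100$, so that $m/N\le\varepsilon\le1/100$. Let $M$ be the number of singleton clusters. By (1) and Markov's inequality, $P(M<m/2)\le Cm/N$.

The sample is exchangeable, so its law is the average of its symmetrized conditional laws given $\mathcal F$. Fix a cell assignment with $M\ge m/2$. Replace the nonsingleton clusters by i.i.d. values, one at a time.

Consider the replacement of a cluster with size $l$ and law $Q$. It changes the symmetrized law by
$$\operatorname{Sym}\big((Q-\gamma^{\otimes l})\otimes\gamma^{\otimes M}\otimes Q'\big),$$
where $Q'$ is the current law of the other nonsingleton clusters. The norm of this measure is at most the left side of Lemma 3. Since $m/(2l)\le b\le N$, Lemmas 3–5 bound it by
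$$Cl^8\Big(\frac{\sqrt W}m+\frac WN+\mathbf 1[l\ge3]\,\frac Wm\Big).$$
Sum over the nonsingleton clusters and apply (1):
$$\Delta_m\le C\Big[\frac mN+\frac{m^2}N\Big(\frac{\sqrt W}m+\frac WN\Big)+\frac{m^3}{N^2}\cdot\frac Wm\Big]\le C(\varepsilon+\varepsilon^2).\qquad∎$$

## IV. Lower Bound

Two tests are needed. If $m\gg N$, the sample mean fluctuates too much. For smaller $m$, we count pairs of values that fall in a common cube of feature space, using one grid of cubes for each scale. Rare cubes receive large weights, which produces the logarithms in Table I.

**Theorem 2 (Lower bound).** Under Definition 1, for all $n$, $r$ and $m\le n^2$,
$$\Delta_m\ge1-C_2\Big(\frac{m_c}m\Big)^{1/6},$$
where $C_2$ depends only on $d$ and $\rho$.

*Proof.* Put $\varepsilon=m/m_c$. We may assume that it exceeds a large constant.

*Step 1: The sample mean.* Fix any $m$ pixels, allowing repeats. Let $V$ be the sum of their first bands divided by $\sqrt m$. Cut the image into at most $CN$ squares, within each of which all correlations are at least $1/2$. Since $\rho\ge0$, Cauchy–Schwarz gives $\operatorname{Var}V\ge cm/N$. Hence
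$$P(|V|\le z)\le Cz\sqrt{N/m}.\tag{4}$$
For an i.i.d. sample this probability is at least $1-z^{-2}$. Taking $z=(m/N)^{1/6}$ gives
$$\Delta_m\ge1-C(N/m)^{1/3}.\tag{5}$$

*Step 2: A collision kernel.* For $t\in\mathcal T$, let $k_t=\lceil\sqrt{\lambda_t/(2dt)}\rceil$. Let $\mathcal B_t$ be the $k_t^d$ cubes of side $\sqrt t$ that tile $[0,k_t\sqrt t)^d$. Then $|\mathcal B_t|\asymp(\lambda_t/t)^{d/2}$, and $|x|^2\le\lambda_t+2d$ on these cubes. Define
$$\psi(x,y)=\frac1N\sum_{t\in\mathcal T}t^2\sum_{B\in\mathcal B_t}\frac{\mathbf 1_B(x)\mathbf 1_B(y)}{\gamma(B)}.$$
We claim that
$$0\le\psi\le C,\qquad \Pi\psi\ge\psi-4/N,\qquad \|\psi\|_2^2\le CW/N^2.\tag{6}$$

For the first bound, $\gamma(B)\ge ct^{d/2}e^{-L_t/2}$ gives $\psi\le C\sum_{t\in\mathcal T}e^{-L_t/2}$. For $d\ge5$ this sum is geometric with terms at most $1$. For $d\le4$ it has $O(1+\log N)$ terms, each at most $N^{-1/2}$.

The second bound follows from $\int\psi(x,y)\,\gamma(dy)\le2/N$.

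For the third, the inner sum in $\psi$ is the kernel of an orthogonal projection of rank $|\mathcal B_t|$. The inner product of two such kernels is at most either rank. So $\|\psi\|_2^2\le2N^{-2}\sum_{t\ge t'}t^2t'^2|\mathcal B_t|\le CW/N^2$.

*Step 3: Two pixels in one cell.* Let $Z,Z'$ be the values at two distinct uniform pixels of a cell, and fix $t\in\mathcal T$. With probability at least $ct^2$, the pixels are within distance $2tr$. Their correlation $\varrho$ then satisfies $\sigma^2:=1-\varrho^2\le Ct$.

Given such locations and $Z=x\in B\in\mathcal B_t$, we have
$$Z'=x-(1-\varrho)x+\sigma\zeta,\qquad \zeta\sim\gamma.$$
The drift has length at most $\sigma^2|x|\le C\sigma$. The cube $B$ contains a cube of side $c\sigma$ with a corner at $x$. So $Z'\in B$ with probability at least $c$. Summing over cubes and scales,
$$\mathbb E\psi(Z,Z')\ge\frac cN\sum_{t\in\mathcal T}t^4|\mathcal B_t|\ge\frac{cW}N.\tag{7}$$
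Together with (6), this gives $W\le CN$. Hence $m_c\ge c\sqrt N$ and $m^2/N\ge c\varepsilon^2$.

*Step 4: Many such pairs.* Assume $m\le N/100$ in this step and the next. Each draw enters a new cell with conditional probability at least $1/2$. So the first $\lceil m/2\rceil$ draws occupy at least $m/8$ cells, except with probability $e^{-cm}$.

After that, as long as fewer than $m/16$ cells hold two or more points, each draw enters a singly occupied cell with probability at least $m/(32N)$. By comparison with a binomial variable, at least $cm^2/N$ cells end with two or more points, except with probability $Ce^{-c\varepsilon^2}$.

Choosing the parities of the cell coordinates, we retain at least a quarter of these cells, no two of which touch. Let $T$ be the sum of $\psi$ over the first pair drawn in each retained cell. Given $\mathcal F$, its terms are independent and lie in $[0,C]$, so its variance is at most $C$ times its mean. By (7) and Chebyshev's inequality, there is $c_1>0$ with
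$$P(T<c_1\varepsilon^2)\le C\varepsilon^{-2}.$$

*Step 5: The collision test.* Put $U=\sum_{i<j}\Pi\psi(Z_i,Z_j)$. For an i.i.d. sample the terms are orthogonal, so $\mathbb EU^2\le C\varepsilon^2$ by (6).

For the image, let $H=\sum_I|I|^2$, summed over clusters. By (1), $H\le m\sqrt\varepsilon$ except with probability $C\varepsilon^{-1/2}$. On this event, (6) shows that the pairs within clusters contribute at least $T-4H/N\ge T-\sqrt\varepsilon$ to $U$.

Given $\mathcal F$, the contributions of distinct pairs of clusters $\{I,I'\}$ are orthogonal, with $L^2$ norms at most $|I||I'|\|\psi\|_2$. Their sum has conditional second moment at most $H^2\|\psi\|_2^2\le C\varepsilon^3$.

Thus the event $U\ge c_1\varepsilon^2/2$ has probability at least $1-C\varepsilon^{-1/2}$ for the image, and at most $C\varepsilon^{-2}$ for an i.i.d. sample. We conclude that
$$\Delta_m\ge1-C(m_c/m)^{1/2}\qquad\text{for } m\le N/100.\tag{8}$$

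*Step 6: Combination.* If $m\ge N\sqrt\varepsilon$, the theorem follows from (5). Otherwise put $m'=\lfloor m/(100\sqrt\varepsilon)\rfloor$. Then $m'\le N/100$ and $m'/m_c\ge c\sqrt\varepsilon$. Apply (8) to $m'$ and use $\Delta_m\ge\Delta_{m'}$. ∎

Theorems 1 and 2 locate the threshold with no logarithmic gap. It remains to evaluate it.

**Corollary 1 (Five regimes).** For $r\ge\sqrt N$ and large $N$, the order of $m_c$ is given by Table I.

*Proof.* Here $\mathcal T$ contains every power of two in $[t_*,1]$. Put $\ell=\log N$.

For $d\le7$ we have $L_t\asymp\ell$ on $\mathcal T$. So $w_t\asymp t^{4-d}$ for $t\ge1/\ell$, and $w_t\asymp t^{4-d/2}\ell^{d/2}$ for smaller $t$. Summing gives $W\asymp1$ for $d\le3$, $W\asymp\log\ell$ for $d=4$, and $W\asymp\ell^{d-4}$ for $5\le d\le7$.

For $d=8$ there are $O(\ell)$ scales, each with $w_t=\lambda_t^4\le C\ell^4$. This order is attained throughout $[N^{-1/4},N^{-1/8}]$. Hence $W\asymp\ell^5$.

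For $d\ge9$ we have $L_t=1+(d/2-2)\log(t/t_*)$, so the finest scale dominates. Hence $W\asymp t_*^{4-d/2}=N^{(d-8)/(d-4)}$. ∎

## V. Extensions to Non-Ideal Settings

Fitted variograms often include a nugget, need not be linear at the origin, and may involve time as a third coordinate. One statement covers these changes.

Work on $\{1,\dots,n\}^D$, with $N=(n/r)^D$. Fix $0<\alpha<2$. In Definition 1, assume instead that $\rho(u)\ge1-C|u|^\alpha$ and that the spectral density is at least $c(1+|\xi|)^{-D-\alpha}$. Let distinct pixels have correlation $(1-\nu)\rho((s-s')/r)$, where $\nu\in[0,\frac12]$ is the nugget.

Put $p=D/\alpha$. The scales are now the powers of two in $(\max(\nu,r^{-\alpha})/2,\,1]$. Define $\mathcal T$, $\lambda_t$, $W$ and $m_c$ as before, using
$$t_*=N^{-1/(\max(d/2,\,2p)-p)},\qquad L_t=1+\log(Nt^{d/2-p}),\qquad w_t=t^{2p}(\lambda_t/t)^{d/2}.$$

**Theorem 3 (General threshold).** Theorems 1 and 2 hold in this setting, with constants depending only on $d$, $D$, $\alpha$ and $\rho$.

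*Proof.* Define $t(s,s')$ by rounding $\max\{\nu,\min(1,|s-s'|/r)^\alpha\}$ down to a power of two.

In Lemma 1, take $\rho_0(u)=\int_0^1k(u/v^{1/\alpha})\,dv$. Its transform is at most $C(1+|\xi|)^{-D-\alpha}$. The nugget supplies a further $\nu I$, so the conclusion is unchanged.

Each cell touches at most $3^D-1$ others, and there are $2^D$ parity classes. This alters only constants, including the $100$. The ball of radius $(2t)^{1/\alpha}r>1$ around a pixel contains a fraction of order $t^p$ of the other pixels in its cell, and correlations within it are at least $1-Ct$. Thus $t^p$ replaces $t^2$ in (2), in $\psi$, and in Step 3 of Theorem 2.

The remaining estimates use this exponent only in sums over scales:

- In Lemma 4, $Nt_*^p$ equals $1$ if $d\le4p$, and $t_*^{2p-d/2}$ otherwise.
- In Lemma 5, $\sum_tt^pa_t$ is bounded if $d<2p$. If $d\ge2p$, then $d\ge2$ and $\bar t\ge t_*$. For $t\ge\bar t$ we have $L_t\ge1+\frac{2p}d\log N$, so the same Cauchy–Schwarz argument applies.
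- In (6), $\sum_te^{-L_t/2}$ is geometric if $d>2p$. Otherwise it has $O(1+\log N)$ terms, each at most $N^{-1/2}$.

All other steps are unchanged. ∎

The critical numbers of bands are therefore $2D/\alpha$ and $4D/\alpha$. For a space-time cube with a variogram linear at the origin, they are six and twelve. A nugget removes the scales below $\nu$, so a fixed positive nugget restores $m_c\asymp N$, with a constant depending on $\nu$.

## VI. Implications for Spatial Cross-Validation

We return to Definition 1, with labels attached as in Section II. Let $R(h)$ be the population risk of a classifier $h$.

**Corollary 2 (Random holdout).** Train $\hat h$ on the values and labels of the first $m-k$ sampled pixels, by any algorithm that does not use their locations. Let $\hat R$ be its error on the other $k$ pixels. Then
$$P\Big(|\hat R-R(\hat h)|>\sqrt{\log(2/\delta)/(2k)}\Big)\le\delta+C_1\frac m{m_c}.$$

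*Proof.* For i.i.d. data, Hoeffding's inequality bounds the probability by $\delta$. By Theorem 1, it changes by at most $C_1m/m_c$ on passing to the image. ∎

No buffer or VC bound is needed. The same argument transfers any i.i.d. coverage guarantee for cross-validation, the bootstrap or conformal prediction.

A grid with spacing $r$ gives exactly $N$ independent pixels. The next result shows that no distribution-free procedure improves this order.

**Proposition 1 (Optimal extraction).** Suppose a randomized procedure observes $(\phi(X_s))_{s\in\Lambda_n}$ for an unknown measurable $\phi:\mathbb R^d\to[0,1]$. Suppose that, for every $\phi$, its output is within total variation $1/2$ of $m$ i.i.d. copies of $\phi(X_s)$. Then $m\le CN$.

*Proof.* Round features to a grid of mesh $\eta\le m^{-1/2}$. Let $\phi$ assign independent uniform tags in $[0,1]$ to the grid points. Accept an output if it consists of tags whose grid points satisfy $|V|\le3$, with $V$ as in (4). An i.i.d. sample is accepted with probability at least $3/4$, so the procedure's output is accepted with probability at least $1/4$.

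As $\eta\to0$, all pixels round to distinct grid points with probability tending to one. Given any such $X$, the observed tags are i.i.d. uniform, and an unobserved tag is guessed with probability zero. An accepted output must therefore copy the tags of a list of pixels whose law does not depend on $X$. The unrounded values at these pixels must satisfy $|V|\le4$. By (4), $1/4\le C\sqrt{N/m}$. ∎

So the image contains $\Theta(N)$ independent samples in the literal sense. With fine pixels, simple random sampling attains this order exactly when $d\le3$.

*Worked examples.* The sensors in [1] supply two channels (Sentinel-1), six (Landsat 8) and ten (Sentinel-2). In our model with fine pixels, these band counts give thresholds of order $N$, $N/\log N$ and $N^{5/6}$, even when the variograms are identical.

## VII. Discussion

The effective sample size of [1] controls averages of bounded losses, whereas $m_c$ controls all events at once. Exceeding $m_c$ shows that some i.i.d. calculation fails. It does not show that a particular accuracy interval fails. Both notions concern the population behind the image, and so differ from design-based inference for one fixed map [3].

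The critical values have a geometric reading. A planar field with a variogram linear at the origin has local times in fewer than four dimensions [9] and double points in fewer than eight [11]. For $d\ge9$ and fine pixels, the threshold is the size at which the sample first contains pixels at distance $t_*r$. Their feature distance $\sqrt{t_*}$ then matches $m_c^{-2/d}$, the order of the smallest spacing in an i.i.d. sample.

The results have limitations. The constants are not optimized and depend on $d$, and we report no experiments. The logarithmic factors reflect Gaussian tails and may differ for other fields. The proofs use exact independence beyond the range, so they do not cover the exponential covariance simulated in [1]. We expect the same thresholds there but have not proved this.

## VIII. Conclusion

A simple random sample from a rough, finite-range Gaussian image passes as i.i.d. up to size $m_c=N/\sqrt W$, and this is sharp up to constants. For fine pixels, $m_c$ has the order of the effective sample size $n^2/r^2$ with up to three bands. It is smaller by logarithmic factors with four to eight bands, and by a power with nine or more.
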